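# Triply Exponential Time Horizons in the Reachability Analysis of Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Ge give a procedure, complete under Schanuel's Conjecture, that decides whether a linear system $\xi'=A\xi+u$ with algebraic eigenvalues reaches an unsafe set within a given time $T$. We show that, in the worst case, $T$ must be at least triply exponential before safety up to $T$ implies safety for all time. For every large $n$ there are an $n\times n$ integer matrix and an integer initial point, with entries of at most $n^2$ bits and with $u=0$, such that the first coordinate of the solution stays positive up to time $\exp\exp\exp(cn^{1/12})$ and later becomes negative. For one fixed matrix, the delay can be doubly exponential in the bit length of the initial point. These points are proved to exist within explicit finite lists. For open semi-algebraic initial sets we give a fully explicit system of dimension $n+4$ whose first unsafe time is triply exponential in $n$. All our results are unconditional.

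## 1. Introduction

Between its discrete transitions a hybrid system follows a differential equation, so its verification rests on the analysis of this continuous part. The basic case is the linear system

$$\xi'=A\xi+u,\qquad \xi(t)\in\mathbb R^n. \tag{1}$$

Let $\phi(x,t)$ be the solution with $\xi(0)=x$. For an initial set $X$ and an unsafe set $Y$, the *first unsafe time* is

$$\tau(X,Y)=\inf\{t\ge 0\mid \phi(x,t)\in Y\text{ for some }x\in X\}.$$

The system is safe exactly when $\tau(X,Y)=\infty$.

[8] proved reachability decidable for three families of systems (1), in which $A$ is nilpotent or has a restricted spectrum. Chen and Ge [4] allow arbitrary algebraic eigenvalues, and inputs that are trigonometric-exponential polynomials (TEPs). Their initial set is one point or an open semi-algebraic set. They decide the sign of a TEP by Successive Taylor-substitution, which works on a bounded interval $(0,T]$ chosen by the user.

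The natural way to remove this restriction is to compute a *horizon*: a number $T$ such that an unsafe system already fails by time $T$.

[2] computed a horizon for hyperplane targets when the dominant eigenvalues are nondefective, are at least four in number, and have linearly independent frequencies. It also proved that deciding the nonnegativity of a solution is NP-hard, by using oscillators as real variables.

[5] decided the bounded-time hyperplane problem under Schanuel's Conjecture. It reduced the unbounded problem to the bounded one for one independent frequency, and for two when the characteristic roots are simple. It further showed that a general decision procedure would compute the Diophantine approximation types of all real algebraic numbers. This is an obstacle to finding a horizon, but it is not a bound on the size of one.

In discrete time, the preprint [14] gives a computable horizon for the positivity of simple recurrences. [7] proved doubly exponential upper and lower bounds on the time needed to escape a compact semi-algebraic set. Its lower bound uses repeated powering in the description of the set, and it is the largest that we know in the literature for a problem of this kind.

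In this paper we prove three lower bounds, with an absolute constant $c>0$.

1. For one initial point, integer data with entries of at most $n^2$ bits, $u=0$ and $Y=\{y_1<0\}$, the first unsafe time can be finite and larger than $\exp\exp\exp(cn^{1/12})$, for all large $n$ (Corollary 4.1).
2. For one fixed integer matrix and integer initial points with $b$-bit entries, it can be finite and larger than $\exp(2^{cb})$, for all large $b$ (Corollary 4.2).
3. For an explicit system of dimension $n+4$, with open semi-algebraic $X$ and $Y$ and an input with three frequencies, it lies between $\exp(2^{c2^n})$ and $\exp(2^{2^n})$, for all large $n$ (Theorem 4.2).

The first is the main result. In the first two, we prove that some member of an explicit finite list of initial points works, without identifying that member.

Our TEP can be negative only at times that represent units of a number field. This gives one exponential, since a unit is exponential in its exponents. Ratios of conjugates of the unit then act as variables in a chain of squarings, which makes a linear form in the exponents doubly exponentially small. This gives the other two.

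The use of units with nearly equal conjugates for simultaneous approximation is due to Cassels and Swinnerton-Dyer [3] and Peck [11]. De Mathan [10] applied linear forms in logarithms to the cubic case, and our third result is a short adaptation of these ideas. Detecting approximations by terms such as $t(1-\cos at)$ comes from [5]. The main result needs two further steps, because the degree of the field grows. We obtain enough independent ratios from the Waldschmidt–Masser theorem, in the spirit of the density results of [12]. We also replace Baker's theorem, whose constants grow too fast with the degree, by a counting argument.

Section 2 collects the facts about units. Section 3 constructs the TEP and bounds its first negative value. Section 4 passes to linear systems, first for one initial point and then for open semi-algebraic initial sets. Section 5 concludes.

## 2. Units of number fields

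### 2.1. Phases and conjugates

Let $p\in\mathbb Z[X]$ be monic and irreducible of degree $d\ge3$, with a real root $\theta=\theta_0$ and further roots $\theta_1,\dots,\theta_{d-1}$. For $\alpha\in\mathbb Q(\theta)$, let $\alpha_i$ be its image under $\theta\mapsto\theta_i$, and let $\operatorname{Nm}\alpha=\prod_i\alpha_i$. Define $b_j\in\mathbb Z[Y]$ and linear forms $\ell_i$ by

$$\frac{p(X)-p(Y)}{X-Y}=\sum_{j=0}^{d-1}b_j(Y)X^j,\qquad \ell_i(\delta)=\sum_{j=0}^{d-1}b_j(\theta_i)\delta_j .$$

The polynomial $b_j$ is monic of degree $d-1-j$. So $b_{d-1}=1$, and the $b_j(\theta)$ form a $\mathbb Z$-basis of $\mathbb Z[\theta]$.

**Definition 2.1.** For $t\in\mathbb R$ and $m\in\mathbb Z^d$, put

$$\delta_j=\theta^jt-2\pi m_j\quad(0\le j<d),\qquad \alpha=\sum_j m_jb_j(\theta).$$

The $\delta_j$ are the *phases*. If $t$ is given and $m$ is chosen so that all $\delta_j\in(-\pi,\pi]$, we say that $\alpha$ is *read at time $t$*. If $\alpha\in\mathbb Z[\theta]$ is given, it determines $m$, and we call $t=2\pi m_0$ the *time of $\alpha$*.

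Below, $[\,\cdot\,]$ is $1$ when the enclosed statement holds and $0$ otherwise.

**Lemma 2.1.** *For all $t$ and $m$,*

$$2\pi\alpha_0=p'(\theta)t-\ell_0(\delta),\qquad 2\pi\alpha_i=-\ell_i(\delta)\quad(i\ge1). \tag{2}$$

*If $t$ is the time of $\alpha\ne0$, then*

$$\frac{\delta_j}{2\pi\alpha_1}=-[j=d-1]+\sum_{i\ge1}\frac{\theta^j-\theta_i^j}{p'(\theta_i)}\Big(\frac{\alpha_i}{\alpha_1}-1\Big). \tag{3}$$

*Proof.* By the definition of the $b_j$, we have $\sum_jb_j(\theta_i)\theta_k^j=[i=k]\,p'(\theta_k)$. The case $k=0$ gives (2).

The same identity inverts the matrix $(b_j(\theta_i))$, so $m_j=\sum_i\theta_i^j\alpha_i/p'(\theta_i)$. Hence

$$\theta^jm_0-m_j=\sum_{i\ge1}\frac{\theta^j-\theta_i^j}{p'(\theta_i)}\,\alpha_i .$$

The left side is $\delta_j/2\pi$ when $t=2\pi m_0$. For $\alpha=1$ it is $-[j=d-1]$. Dividing the general identity by $\alpha_1$ and subtracting the identity for $\alpha=1$ gives (3). ∎

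### 2.2. Units with nearly equal conjugates

From here to the end of Section 4.1, $d$ is an odd prime and $q$ is the least prime with $q\equiv1\pmod d$. Linnik's theorem [9] states that $q\le d^{O(1)}$.

Let $\theta_0,\dots,\theta_{d-1}$ be the sums of $e^{2\pi Ia/q}$ over the cosets of the subgroup of index $d$ in $(\mathbb Z/q)^\times$, where $I^2=-1$. These Gaussian periods are distinct, real, conjugate algebraic integers. Each generates the same cyclic field $K$ of degree $d$. Let $\theta=\theta_0$ be the largest, and let $p$ be its minimal polynomial. Then $p'(\theta)>0$.

We have $|\theta_i|\le q$. Taking norms gives $|\theta_i-\theta_k|\ge(2q)^{1-d}$ for $i\ne k$. Therefore the integer $\Gamma=(2q)^{2d^2}$ satisfies

$$\sum_j|b_j(\theta_i)|\le\Gamma,\qquad \sum_{i\ge1}\frac{|\theta^j-\theta_i^j|}{|p'(\theta_i)|}\le\Gamma,\qquad \Gamma^{-1}\le p'(\theta)\le\Gamma . \tag{4}$$

Moreover $\Gamma(\theta-\theta_i)\ge3$ for $i\ge1$, $\Gamma\ge1000d$, and $\log\Gamma=O(d^2\log d)$.

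We use the following form of the Waldschmidt–Masser theorem (see [13], and [6] for an exposition).

**Theorem 2.1.** *Let $M$ be an $m\times s$ matrix whose entries are logarithms of algebraic numbers. If $a^{\mathsf T}Mb\ne0$ for all nonzero $a\in\mathbb Z^m$ and $b\in\mathbb Z^s$, then $\operatorname{rank}M\ge ms/(m+s)$.*

It allows us to prescribe about $\sqrt d$ ratios of conjugates while keeping all other ratios under control.

**Lemma 2.2.** *There are an integer $r\ge\max(1,\sqrt d-1)$ and distinct indices $i_1,\dots,i_r\in\{2,\dots,d-1\}$ with the following property. For all $v_1,\dots,v_r\in\mathbb R$, there is a sequence of totally positive units $\alpha$ of $\mathbb Z[\theta]$ along which*

1. *$\alpha_1\to0$;*
2. *$\log(\alpha_{i_k}/\alpha_1)\to v_k$ for $1\le k\le r$;*
3. *for every $i\ge1$, $\log(\alpha_i/\alpha_1)$ tends to a limit of absolute value at most $\sum_k|v_k|$.*

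*Proof.* By Dirichlet's unit theorem, $\alpha\mapsto(\log\alpha_1,\dots,\log\alpha_{d-1})$ maps the totally positive units of $\mathbb Z[\theta]$ isomorphically onto a lattice $\Lambda\subset\mathbb R^{d-1}$. Let $V$ be the smallest subspace that contains $\mathbf 1=(1,\dots,1)$ and is spanned by vectors of $\Lambda$. Write $\dim V=r+1$. The map $\Pi(y)=(y_i-y_1)_{2\le i\le d-1}$ has kernel $\mathbb R\mathbf 1$, so $\dim\Pi(V)=r$.

Let $M$ be the $(d-2)\times(r+1)$ matrix whose columns are the images under $\Pi$ of a basis of $V\cap\Lambda$. It has rank $r$, and its entries are logarithms of algebraic numbers.

Suppose that $a^{\mathsf T}Mb=0$ for nonzero integer vectors $a,b$. Then $b$ defines a totally positive unit $\varepsilon\ne1$, and $a$ gives a nonzero element of

$$Z=\Big\{w\in\mathbb Q^d\ \Big|\ \sum_iw_i=0,\ \sum_iw_i\log\varepsilon_i=0\Big\}.$$

For integral $w$, the second equation says that $\prod_i\varepsilon_i^{w_i}=1$ in $K$. So $Z$ is stable under the Galois group, which permutes the coordinates by a $d$-cycle. The hyperplane $\sum w_i=0$ is an irreducible rational representation of this group, because the $d$-th cyclotomic polynomial is irreducible. Hence $Z$ is the whole hyperplane. All $\varepsilon_i$ are then equal, so $\varepsilon=1$, a contradiction.

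Theorem 2.1 now gives $r\ge(d-2)(r+1)/(d-1+r)$, that is, $r(r+1)\ge d-2$. Thus $r\ge1$ and $(r+1)^2\ge d$.

Write a basis of $\Pi(V)$ as the columns of a matrix, and choose rows $i_1,\dots,i_r$ whose minor has the largest absolute value. By Cramer's rule, every row is a combination of these rows with coefficients in $[-1,1]$. So for given $v_k$ there is $y\in V$ with $y_{i_k}-y_1=v_k$ for all $k$, and $|y_i-y_1|\le\sum_k|v_k|$ for all $i$.

By Kronecker's theorem and the minimality of $V$, every half-line in $V$ with direction $-\mathbf 1$ is dense in the torus $V/(V\cap\Lambda)$. Hence the distance from $y-s\mathbf 1$ to $\Lambda$ tends to $0$ along some sequence $s\to\infty$. The nearest lattice points give the required units. ∎

We fix $r$ and $i_1,\dots,i_r$ as in Lemma 2.2, and put

$$N=2^{r-1}\ge2^{\sqrt d-2}.$$

**Lemma 2.3.** *Let $H\ge1$, and let $\alpha^{(1)},\dots,\alpha^{(d)}$ be units of $K$ with $-H\le\log|\alpha^{(j)}_i|\le0$ for all $i\ge1$. Then $\prod_j(\alpha^{(j)})^{c_j}=\pm1$ for some integers $c_j$, not all zero, with $\sum_j|c_j|\le(4d^2H)^d$.*

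*Proof.* Put $B=\lceil(4d^2H)^{d-1}\rceil$, and consider the $(B+1)^d$ products with exponents in $\{0,\dots,B\}$. For each product $\beta$, the vector $(\log|\beta_i|)_{i\ge1}$ lies in $[-dBH,0]^{d-1}$. This cube is covered by at most $(4d^2BH)^{d-1}\le B^d$ boxes of side $1/(3d)$. So two different exponent vectors give the same box.

Their quotient $\varepsilon$ satisfies $|\log|\varepsilon_i||\le1/(3d)$ for $i\ge1$, and hence $|\log|\varepsilon_0||<1/3$. Thus $0<\varepsilon_i^2<e^{2/3}<2$ for every $i$. It follows that $|\operatorname{Nm}(\varepsilon^2-1)|<1$, so $\varepsilon=\pm1$. Finally, $dB\le(4d^2H)^d$. ∎

## 3. A TEP with a late change of sign

Put $S_j=\sin(\theta^jt)$, $C_j=\cos(\theta^jt)$, $S=S_{d-1}$, and

$$L_i=\ell_i(S_0,\dots,S_{d-1}),\qquad D_k=L_{i_k}-L_1\quad(1\le k\le r).$$

When the phases are small, (2) shows that $L_i$ approximates $-2\pi\alpha_i$ for $i\ge1$. By (4), we can choose a rational $\gamma$ of $O(\log\Gamma)$ bits with

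$$0.6\le(2\pi)^d\gamma/p'(\theta)\le0.7 .$$

**Definition 3.1.** For an integer $Q\ge\Gamma^4$, let

$$R_0=S^3,\qquad R_1=(QD_1-L_1)L_1,\qquad R_k=D_kL_1-D_{k-1}^2\quad(2\le k\le r),$$

$$P=\Gamma^4\sum_{j=0}^{d-2}S_j^2+S^2\Big(\Gamma^5\sum_{j=0}^{d-1}(1-C_j)+\gamma\,t\,S^{d-1}-1\Big),$$

$$F_Q(t)=16S^2\sum_{k=0}^rR_k^2+D_r^2L_1^2\,P .$$

The factor $P$ tests whether a unit is read at time $t$. The terms $R_1,\dots,R_r$ test a chain of squarings. The term $R_0$ ensures that replacing phases by their sines is accurate enough.

**Lemma 3.1.** *Let $t\ge0$ and $P(t)<0$. Let $\alpha$ be read at time $t$, and put $\Delta=|\delta_{d-1}|$. Then*

$$0<\Delta=\max_j|\delta_j|\le\Gamma^{-2},\qquad \Big|\frac{\ell_i(\delta)}{\delta_{d-1}}-1\Big|\le\frac2\Gamma\quad(0\le i<d). \tag{5}$$

*Furthermore, $\alpha$ is a unit, $|\alpha_i|<1$ for $i\ge1$, and $\Gamma^4\le\alpha_0\le\Gamma t$.*

*Proof.* Since $d-1$ is even, every term of $P$ other than $-S^2$ is nonnegative. Hence $S\neq0$ and

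$$\Gamma^2|S_j|<|S|\quad(j\le d-2),\qquad \Gamma^5(1-C_j)<1\quad(j\le d-1),\qquad \gamma tS^{d-1}<1.$$

On $[-\pi,\pi]$ we have $1-\cos\delta\ge\delta^2/5$. So $|\delta_j|\le\Gamma^{-2}$ and $(1-\Gamma^{-4})|\delta_j|\le|S_j|\le|\delta_j|$. It follows that $|\delta_j|\le2\Gamma^{-2}\Delta$ for $j\le d-2$. Together with $b_{d-1}=1$ and (4), this gives (5).

By (2) and (5), the numbers $\alpha_1,\dots,\alpha_{d-1}$ are nonzero, have the same sign, and satisfy

$$2\pi|\alpha_i|\le(1+3/\Gamma)|S|.$$

In particular, $|\alpha_i|\le\Gamma^{-2}$. As $\operatorname{Nm}\alpha$ is a nonzero integer, $|\alpha_0|\ge\Gamma^4$. Since $|\ell_0(\delta)|\le1$ and $p'(\theta)t\ge0$, (2) shows that $\alpha_0>0$ and

$$2\pi\alpha_0\le(1+3/\Gamma)\,p'(\theta)t.$$

This gives $\alpha_0\le\Gamma t$. Multiplying the displayed bounds, we obtain

$$0<\operatorname{Nm}\alpha\le(1+3/\Gamma)^d\,\frac{p'(\theta)\,t\,S^{d-1}}{(2\pi)^d}<\frac{1.01}{0.6}<2 .$$

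So $\operatorname{Nm}\alpha=1$. ∎

**Lemma 3.2.** *If $t\ge0$ and $F_Q(t)<0$, then $P(t)<0$, and the unit $\alpha$ read at time $t$ satisfies*

$$(4Q)^{-N}\le\big|\log(\alpha_{i_r}/\alpha_1)\big|\le(4/Q)^N .$$

*Proof.* From $F_Q<0$ we get $P<0$ and $D_rL_1\ne0$. Since $P\ge-S^2$, we also get $16\sum R_k^2<D_r^2L_1^2$. With $\rho_k=D_k/L_1$, this yields

$$\frac{|S|^3}{L_1^2}<\frac{|\rho_r|}4,\qquad |Q\rho_1-1|<\frac{|\rho_r|}4,\qquad |\rho_k-\rho_{k-1}^2|<\frac{|\rho_r|}4\quad(2\le k\le r). \tag{6}$$

By Taylor's formula and (4), $|L_i-\ell_i(\delta)|\le\Gamma\Delta^3/6$. Together with (2) and (5), this gives $|\rho_k|\le1/4$ for all $k$, and

$$\Big|\frac{\alpha_{i_r}}{\alpha_1}-1-\rho_r\Big|\le\Gamma\Delta^2\le\frac{\Delta}{\Gamma}.$$

The first inequality of (6) gives $\Delta\le|\rho_r|$. Therefore

$$|\rho_r|/2\le|\log(\alpha_{i_r}/\alpha_1)|\le2|\rho_r|. \tag{7}$$

We now go down the chain, starting from $k=r$. If $k\ge2$ and $|\rho_r|\le|\rho_k|$, then (6) gives

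$$\tfrac34|\rho_k|\le\rho_{k-1}^2\le\tfrac54|\rho_k|.$$

Since $|\rho_{k-1}|\le1/4$, we get $|\rho_k|\le|\rho_{k-1}|$, and the induction continues. Thus for $2\le k\le r$,

$$|\rho_k|/2\ge(|\rho_{k-1}|/2)^2,\qquad 2|\rho_k|\le(2|\rho_{k-1}|)^2 .$$

Also $1/(2Q)\le\rho_1\le2/Q$ by (6). Hence $|\rho_r|/2\ge(4Q)^{-N}$ and $2|\rho_r|\le(4/Q)^N$. The lemma follows from (7). ∎

**Lemma 3.3.** *For each $Q\ge\Gamma^4$ there is $\kappa>0$ such that $F_Q(t)\le-\kappa t^{-3}$ for arbitrarily large $t$.*

*Proof.* Apply Lemma 2.2 with $v_k=\log(1+Q^{-2^{k-1}})$, so that $\sum|v_k|\le2/Q$. Let $t$ be the time of $\alpha$. All limits below are taken along the resulting sequence of units.

For $i\ge1$ we have $\lim|\alpha_i/\alpha_1-1|\le3/Q$. By (3) and (4), $\delta_j/(2\pi\alpha_1)$ has a limit within $3\Gamma^{-3}$ of $-[j=d-1]$. So $\delta\to0$, and

$$\lim|\delta_j/\delta_{d-1}|\le4\Gamma^{-3}\quad(j\le d-2),\qquad \lim|\ell_i(\delta)/\delta_{d-1}-1|\le4\Gamma^{-2}.$$

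Since $\operatorname{Nm}\alpha=1$, we have $\alpha_0\to\infty$. Then (2) gives $t\sim2\pi\alpha_0/p'(\theta)$ and

$$\lim\gamma tS^{d-1}\le0.7\,(1-4\Gamma^{-2})^{-d}<0.71 .$$

Consequently $\lim P/S^2\le16d\,\Gamma^{-2}+0.71-1<0$.

Next, $L_i/\ell_i(\delta)\to1$, so $D_k/L_1\to Q^{-2^{k-1}}$. Hence $R_k/L_1^2\to0$ for $1\le k\le r$. The same holds for $k=0$, because $|S|$ and $|L_1|$ are both of order $\alpha_1$. It follows that $F_Q/(S^2L_1^4)$ has the negative limit $Q^{-2N}\lim P/S^2$.

Finally, $\alpha_1$ is of order $t^{-1/(d-1)}$, and $6/(d-1)\le3$. ∎

So every $F_Q$ takes negative values. We now compare $d$ values of $Q$ and show that they cannot all do so early.

**Theorem 3.1.** *For every integer $h\ge\Gamma^4$ there is $Q\in\{h,h^2,\dots,h^d\}$ such that $F_Q(t)\ge0$ for $0\le t<T_{d,h}$, where*

$$T_{d,h}=\frac1\Gamma\exp\Big(\frac{(h/16)^{N/d}}{4d^2}\Big).$$

*Proof.* Suppose that for each $j=1,\dots,d$ there is $t_j\in[0,T_{d,h})$ with $F_{h^j}(t_j)<0$. Let $\alpha^{(j)}$ be the unit read at time $t_j$, and put $H=\max_j\log\alpha_0^{(j)}$. By Lemma 3.1,

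$$1\le H<\frac{(h/16)^{N/d}}{4d^2}. \tag{8}$$

The numbers $\log|\alpha_i^{(j)}|$ with $i\ge1$ are negative and sum to $-\log\alpha_0^{(j)}$. So Lemma 2.3 applies. With $\lambda_j=\log(\alpha^{(j)}_{i_r}/\alpha_1^{(j)})$, it gives a nontrivial integer relation

$$\sum_jc_j\lambda_j=0,\qquad \sum_j|c_j|\le(4d^2H)^d.$$

Let $j$ be the least index with $c_j\ne0$. By Lemma 3.2,

$$(4h^j)^{-N}\le|\lambda_j|\le\sum_{l>j}|c_l||\lambda_l|\le(4d^2H)^d\,(4/h^{j+1})^N .$$

Thus $(4d^2H)^d\ge(h/16)^N$, which contradicts (8). ∎

## 4. Reachability analysis of linear systems

### 4.1. Lower bounds for one initial point

The function $F_Q$ has algebraic coefficients and frequencies. To obtain integer data we add its Galois conjugates, weighted by exponentials that make them negligible.

Each summand of $F_Q$ is a quartic form in the $S_j$, multiplied by one of

$$S^a\ \ (a\le d+1),\qquad tS^{d+1},\qquad S_j^2,\qquad S^2C_j.$$

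Quartic forms involve $O(d^4)$ frequencies, and these multipliers involve $O(d)$ in total. So there is a set $\Omega=-\Omega\subset\mathbb Z[\theta]$ of size $O(d^5)$, depending only on $d$, such that $F_Q$ is a linear combination of the functions $e^{I\omega t}$ and $te^{I\omega t}$ with $\omega\in\Omega$. All conjugates of these $\omega$ have absolute value at most $\Gamma$.

**Algorithm 1** (integer realization).

*Input:* the TEP $F_Q$. *Output:* a matrix $A_d$ and an initial point $x_Q$.

1. Multiply $F_Q$ by the denominator of $\gamma$. Call the result $F=f(t,S_j,C_j)$. The coefficients of the polynomial $f$ are algebraic integers of $K$.
2. For $\sigma\in\operatorname{Gal}(K/\mathbb Q)$, let $F^\sigma$ be obtained by applying $\sigma$ to the coefficients of $f$ and to the frequencies $\theta^j$.
3. Choose an integer $E$ of $O(\log\Gamma+\log Q)$ bits that exceeds the sum of the absolute values of all conjugates of all coefficients of $f$.
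4. Put $\mu=\lfloor\Gamma\theta\rfloor-1$ and
$$G(t)=Ee^{\mu t}+\sum_\sigma e^{\Gamma\sigma(\theta)t}F^\sigma(t).$$
5. Let $A_d$ be the companion matrix of
$$\chi(X)=(X-\mu)\prod_\sigma\prod_{\omega\in\Omega}\big(X-\Gamma\sigma(\theta)-I\sigma(\omega)\big)^2 .$$
6. Return $A_d$ and $x_Q=(G(0),G'(0),\dots,G^{(\deg\chi-1)}(0))$.

**Lemma 4.1.** *The matrix $A_d$ has order $O(d^6)$ and integer entries of $O(d^8\log d)$ bits. The point $x_Q$ has integer entries of $O(d^8\log d+\log Q)$ bits. The solution of $\xi'=A_d\xi$, $\xi(0)=x_Q$, has first coordinate $G$, and*

$$F(t)<e^{-\Gamma\theta t}G(t)<F(t)+2Ee^{-t}\qquad(t\ge0). \tag{9}$$

*Proof.* Since $\Omega=-\Omega$, the factor of $\chi$ belonging to $\sigma=1$ has algebraic integer coefficients in $K$. The factors for the other $\sigma$ are its conjugates. So $\chi\in\mathbb Z[X]$. Its degree is $2d|\Omega|+1=O(d^6)$, and its roots have absolute value at most $2\Gamma^2$. This bounds its coefficients as stated.

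The operator $\chi(d/dt)$ annihilates $G$, so $(G,G',\dots)$ solves the system. The $k$-th derivative of $e^{\Gamma\theta t}F(t)$ at $0$ is an algebraic integer of $K$, and $G^{(k)}(0)$ is its trace plus $E\mu^k$. Hence $G^{(k)}(0)$ is an integer of $O(k\log\Gamma+\log E)$ bits.

For $\sigma\ne1$ we have $\Gamma\sigma(\theta)\le\Gamma\theta-3\le\mu-1$. As $f$ has degree at most $1$ in $t$,

$$\Big|\sum_{\sigma\ne1}e^{\Gamma\sigma(\theta)t}F^\sigma(t)\Big|<E(1+t)e^{(\mu-1)t}\le Ee^{\mu t}.$$

Together with $\mu\le\Gamma\theta-1$, this proves (9). ∎

**Theorem 4.1.** *Let $d$ be an odd prime and $h\ge\Gamma^4$ an integer. For some $Q\in\{h,\dots,h^d\}$, the solution of $\xi'=A_d\xi$, $\xi(0)=x_Q$, satisfies $\xi_1(t)>0$ for $0\le t<T_{d,h}$, and $\xi_1(t)<0$ for arbitrarily large $t$.*

*Proof.* Take $Q$ from Theorem 3.1. The left inequality of (9) gives the first claim. The right inequality and Lemma 3.3 give the second, since $e^{-t}=o(t^{-3})$. ∎

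In the next two corollaries $Y=\{y\mid y_1<0\}$. By Theorem 4.1 and continuity, they also hold for the hyperplane $y_1=0$. So they bound the least zero in the Continuous Skolem Problem of [2, 5] as well.

**Corollary 4.1.** *There is $c>0$ with the following property. For every large $n$ there are $A\in\mathbb Z^{n\times n}$ and $x\in\mathbb Z^n$, with entries of at most $n^2$ bits, such that the system $\xi'=A\xi$ satisfies*

$$\exp\exp\exp(cn^{1/12})<\tau(\{x\},Y)<\infty .$$

*Proof.* By Bertrand's postulate, choose a prime $d$ of order $n^{1/6}$ such that $A_d$ has order at most $n$. Apply Theorem 4.1 with $h=\Gamma^4$, and pad the matrix and the point with zeros. The entries have $O(n^{4/3}\log n)$ bits.

Since $h/16\ge2$ and $N\ge2^{\sqrt d-2}$,

$$\log T_{d,h}\ge\frac{2^{\,2^{\sqrt d-2}/d}}{4d^2}-O(d^2\log d).$$

Hence $\log\log\log T_{d,h}\ge\sqrt d/2$ for large $d$. ∎

**Corollary 4.2.** *There are a fixed integer matrix $A$ and $c>0$ such that, for every large $b$, some integer point $x$ with entries of at most $b$ bits satisfies $\exp(2^{cb})<\tau(\{x\},Y)<\infty$ for the system $\xi'=A\xi$.*

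*Proof.* Take $d=3$. Then $q=7$, $\theta=2\cos(2\pi/7)$ and $r=N=1$. The points $x_h,x_{h^2},x_{h^3}$ have entries of $O(\log h)$ bits, and

$$\log T_{3,h}=(h/16)^{1/3}/36-\log\Gamma.$$

Apply Theorem 4.1 with $h=2^{\lfloor c'b\rfloor}$ for a small constant $c'>0$. ∎

For the systems of Corollary 4.1, a bounded-time procedure can find the violation only if its bound $T$ has doubly exponentially many digits. Successive Taylor-substitution, applied to $e^{-\Gamma\theta t}G$, meets a factor $e^{-at}$ with $a=\Gamma\theta-\mu\ge1$. The Taylor terms of this factor decrease throughout $(0,T]$ only beyond index $aT$. So its threshold for regular expansion, in the sense of [4, Definition 3.2], is at least triply exponential too.

### 4.2. Lower bound for an open semi-algebraic initial set

A semi-algebraic initial set can carry out the squarings itself. One cubic field is then enough, and the example becomes explicit.

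In this subsection $p=X^3-2$, $\theta=\sqrt[3]2$ and $\theta_1=\theta e^{2\pi I/3}$. Thus $\ell_1(\delta)=\delta_2+\theta_1\delta_1+\theta_1^2\delta_0$ and $\operatorname{Nm}\alpha=\alpha_0|\alpha_1|^2$. The positive units of $\mathbb Z[\theta]$ are the powers of $\eta=1+\theta+\theta^2$.

The number $\beta=\eta_1/\overline{\eta_1}$ is not a root of unity. Otherwise some $\eta_1^k$ with $k\ge1$ would lie in $\mathbb Q(\theta_1)\cap\mathbb R=\mathbb Q$, and $\eta^k>1$ would be a rational unit. Baker's theorem [1, Theorem 3.1] implies that, for an algebraic $\beta$ of modulus $1$ that is not a root of unity, there is $C_0>0$ with

$$|\beta^k-1|\ge(2k)^{-C_0}\qquad(k\ge1). \tag{10}$$

Put

$$\Phi_W(t)=t(1-\cos\theta^2t)+Wt\,(2-\cos t-\cos\theta t).$$

The next lemma is a trigonometric form of the cubic approximation arguments of [10, 11].

**Lemma 4.2.** *There are $c,C>0$ such that, for all large $W$:*

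1. *if $t\ge1$ and $\Phi_W(t)<30$, then $t\ge\exp(W^c)$;*
2. *$\Phi_W(t)<30$ for some $t$ with $2<t\le\exp(C\sqrt W)$.*

*Proof.* Let $\kappa=(2\pi)^3/(6\theta^2)=26.04\ldots$. All asymptotic statements refer to $W\to\infty$.

1) Let $\alpha$ be read at time $t$. Then $\delta_0^2,\delta_1^2<150/(Wt)$ and $\delta_2^2<150/t$. In particular, $m_0\ge1$ and

$$2\pi|\theta m_0-m_1|=|\delta_1-\theta\delta_0|=O(W^{-1/2}).$$

Since $\theta$ is irrational, $t\to\infty$ uniformly over the times in question. By (2),

$$2\pi\alpha_0\sim3\theta^2t,\qquad -2\pi\sqrt t\,\alpha_1=\sqrt t\,\delta_2+O(W^{-1/2}). \tag{11}$$

Therefore

$$0<\operatorname{Nm}\alpha=\frac{t\delta_2^2}{2\kappa}+o(1)=\frac{t(1-\cos\theta^2t)}{\kappa}+o(1)<2 .$$

So $\alpha=\eta^k$ with $1\le k=O(\log t)$, and $t\delta_2^2\to2\kappa$. As $\delta_2$ is real, (11) gives $|\beta^k-1|=O(W^{-1/2})$. By (10), $k$ is at least a constant times $W^{1/(2C_0)}$, and the claim follows.

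2) Fix a small $\epsilon>0$. By Dirichlet's approximation theorem there is $k$ with $1\le k\le\lceil\sqrt W/\epsilon\rceil$ and

$$|\operatorname{Im}\eta_1^k|\le\pi\epsilon W^{-1/2}|\eta_1^k|.$$

Since $\beta$ is not a root of unity, $k\to\infty$. Let $t$ be the time of $\alpha=\eta^k$. Then $\delta_0=0$ and $\delta_2+\theta_1\delta_1=-2\pi\alpha_1$, where $|\alpha_1|^2=1/\alpha_0$. Taking imaginary and real parts and using (2), we obtain

$$\delta_1^2=O\big(\epsilon^2/(W\alpha_0)\big),\qquad \delta_2^2\sim4\pi^2/\alpha_0,\qquad t\sim2\pi\alpha_0/(3\theta^2).$$

Hence $\Phi_W(t)=\kappa+O(\epsilon^2)+o(1)$, which is less than $30$ for small $\epsilon$ and large $W$. Also $t\to\infty$ and $\log t=O(k)=O(\sqrt W)$. ∎

**Example 1.** Consider system (1) in the $n+4$ variables $(v,y,z,w_0,\dots,w_n)$, with $A=0$ and

$$u(t)=\big(1,\ \sqrt[3]4\,\sin(\sqrt[3]4\,t),\ \sin t+\sqrt[3]2\,\sin(\sqrt[3]2\,t),\ 0,\dots,0\big).$$

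The initial and unsafe sets are

$$X=\{0<v<1,\ y>0,\ z>0,\ w_0>2,\ w_1>w_0^2,\ \dots,\ w_n>w_{n-1}^2\},$$

$$Y=\{v>2,\ v\,(y+w_nz)<30\}.$$

**Theorem 4.2.** *There is $c>0$ such that, for all large $n$, Example 1 satisfies*

$$\exp(2^{c2^n})\le\tau(X,Y)\le\exp(2^{2^n}).$$

*Proof.* Put $W=2^{2^n}$. The $w_k$ are constant in time, and $w_n>W$ on $X$. The other coordinates at time $t$ are

$$v(0)+t,\qquad y(0)+1-\cos\theta^2t,\qquad z(0)+2-\cos t-\cos\theta t .$$

If a trajectory from $X$ lies in $Y$ at time $t$, then $t>1$ and $\Phi_W(t)<30$.

Conversely, let $t>2$ and $\Phi_W(t)<30$. The point $(0,0,0,2,4,16,\dots,W)$ lies in the closure of $X$, and its trajectory is in the open set $Y$ at time $t$. The same therefore holds for nearby points of $X$. Both bounds now follow from Lemma 4.2. ∎

## 5. Conclusion

The bounded-time procedures of [4] cannot be extended to all time by any doubly exponential horizon. This holds for both kinds of initial set considered there, and already for an integer matrix, one integer initial point, no input and a half-space. Even for a fixed matrix, a horizon must be at least doubly exponential in the bit length of the initial point.

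These bounds concern the horizon. They do not bound the running time of procedures that never write one down, and they leave open whether a computable horizon exists in general. It would also be of interest to identify an initial point in Theorem 4.1 explicitly, and to know whether a fourth exponential can occur.

## References

[1] A. Baker, *Transcendental Number Theory*, Cambridge University Press, 1975.

[2] P. C. Bell, J.-C. Delvenne, R. M. Jungers, V. D. Blondel, The continuous Skolem–Pisot problem, *Theoret. Comput. Sci.* 411 (2010); arXiv:0809.2189.

[3] J. W. S. Cassels, H. P. F. Swinnerton-Dyer, On the product of three homogeneous linear forms and indefinite ternary quadratic forms, *Philos. Trans. Roy. Soc. London A* 248 (1955).

[4] S. Chen, X. Ge, Reachability analysis of linear systems, arXiv preprint, April 2022.

[5] V. Chonev, J. Ouaknine, J. Worrell, On the Skolem problem for continuous linear dynamical systems, ICALP 2016; arXiv:1506.00695.

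[6] S. Dasgupta, Ranks of matrices of logarithms of algebraic numbers I: the theorems of Baker and Waldschmidt–Masser, *Essential Number Theory* 2 (2023).

[7] J. D'Costa, E. Lefaucheux, E. Neumann, J. Ouaknine, J. Worrell, Bounding the escape time of a linear dynamical system over a compact semialgebraic set, arXiv:2207.01550, 2022.

[8] G. Lafferriere, G. J. Pappas, S. Yovine, Symbolic reachability computation for families of linear vector fields, *J. Symbolic Comput.* 32 (2001).

[9] Yu. V. Linnik, On the least prime in an arithmetic progression I, II, *Mat. Sbornik* 15 (1944).

[10] B. de Mathan, *Linear forms in logarithms and simultaneous Diophantine approximation*.

[11] L. G. Peck, Simultaneous rational approximations to algebraic numbers, *Bull. Amer. Math. Soc.* 67 (1961).

[12] D. Roy, Simultaneous approximation in number fields, *Invent. Math.* 109 (1992).

[13] M. Waldschmidt, Transcendance et exponentielles en plusieurs variables, and D. W. Masser, On polynomials and exponential polynomials in several complex variables, both in *Invent. Math.* 63 (1981).

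[14] The Skolem problem in arbitrary order and positivity for simple recurrences, arXiv:2612.33319, 2026.
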